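\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{claim}{Claim}
\newtheorem{remark}{Remark}

\newcommand{\mech}{\mathcal{M}}
\newcommand{\poa}{\mathrm{PoA}}
\newcommand{\pos}{\mathrm{PoS}}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\eps}{\varepsilon}
\newcommand{\vt}{\mathbf{t}}
\newcommand{\vp}{\mathbf{p}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\Rgeq}{\mathbb{R}_{\geq 0}}

\title{The Ex-Post Pareto Frontier of\\ Randomized Scheduling Mechanisms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Filos-Ratsikas, Giannakopoulos and Lazos proved that a deterministic mechanism for scheduling on $n$ unrelated machines has Price of Anarchy (PoA) at least $n$, provided that it always has a pure Nash equilibrium. We ask what happens if the mechanism may use a lottery, but is charged for the \emph{worst} schedule that the lottery can produce. We keep the rest of their setting: payments, pure equilibria under complete information, and no computational restrictions.

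The dependence on $n$ then disappears. For every $n\geq5$, the optimal ex-post PoA is exactly $(3+\sqrt5)/2\approx2.618$. We also determine the entire trade-off with the ex-post Price of Stability (PoS): for $n\geq 5$ and $\alpha\geq(3+\sqrt5)/2$, the best PoS of a mechanism with PoA at most $\alpha$ is exactly $1+\frac{\alpha-1}{\alpha(\alpha-2)}$.

Finally, we determine how much randomness is needed. With lotteries over at most $Q\geq2$ schedules, the optimal ex-post PoA is $\Theta\bigl(1+\log n/\log(Q\log n)\bigr)$. In particular, a single fair coin reduces it from $n$ to $\Theta(\log n/\log\log n)$.
\end{abstract}

\section{Introduction}

Makespan minimization on unrelated machines has been the test case of algorithmic mechanism design since the work of Nisan and Ronen~\cite{NR}. For \emph{truthful} mechanisms, the outcome is now known to be negative. The best deterministic approximation ratio on $n$ machines is $n$~\cite{CKK}, and randomization cannot bring it below $(n+1)/2$, even in expectation~\cite{ACKKS,WXZ}.

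One may instead give up truthfulness and evaluate a mechanism at its Nash equilibria: at the worst one, through the \emph{Price of Anarchy (PoA)}~\cite{KP}, or at the best one, through the \emph{Price of Stability (PoS)}~\cite{ADKTWR}. Filos-Ratsikas, Giannakopoulos and Lazos~\cite{FGL} studied the two measures jointly and met the same barrier. Every deterministic mechanism that always has a pure equilibrium has PoA at least $n$, and a PoA below $\alpha$ forces a PoS of at least $1+(n-1)/\alpha$.

Both bounds come from their Equilibrium Monotonicity Lemma, by which an equilibrium survives when a machine becomes faster on the tasks she receives. Under a lottery, this argument applies only to the tasks that she receives \emph{with certainty}. A mechanism can therefore protect a task by moving it occasionally. If we measure the expected makespan, such protection is almost free, since every schedule can be given a negligible probability (see Remark~\ref{rem:expected}). But the resulting mechanism sometimes outputs an arbitrarily bad schedule, which is of little use to a designer with a deadline. This leads to our question:
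\begin{quote}
\emph{Does randomization still help if every schedule that can occur in equilibrium has to be good?}
\end{quote}
Under this \emph{ex-post} requirement a rare move counts in full, and the mechanism has to choose which tasks it can afford to protect.

\subsection{Our Contributions}

All bounds below are ex post, and refer to pure equilibria unless stated otherwise. We write
\[
\varphi=\frac{1+\sqrt5}{2},\qquad \varphi^2=\frac{3+\sqrt5}{2},\qquad \beta(\alpha)=1+\frac{\alpha-1}{\alpha(\alpha-2)}.
\]

\paragraph{The Pareto frontier:}
For every $n\geq2$ and $\alpha\geq\varphi^2$ we construct a randomized mechanism with PoA at most $\alpha$ and PoS at most $\beta(\alpha)$ (Theorem~\ref{thm:upper}). For every $n\geq5$, we show that no mechanism does better (Theorem~\ref{thm:lower}). The frontier starts at $(\poa,\pos)=(\varphi^2,2)$, passes through $(3,5/3)$ and $(4,11/8)$, and approaches a PoS of $1$ as the PoA grows. It is the same curve for all $n\geq5$, and it needs no assumption such as anonymity or task-independence.

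\paragraph{The amount of randomness:}
These mechanisms use lotteries over up to $m+1$ schedules, where $m$ is the number of tasks. If only $Q\geq2$ schedules are allowed, we show that the optimal PoA is $\Theta(1+\log n/\log(Q\log n))$, and that this order can be attained together with a PoS of at most $2$ (Corollary~\ref{cor:few}). Thus one coin flip already gives an exponential improvement, while a constant PoA is possible exactly when $Q=n^{\Omega(1)}$.
\begin{center}
\begin{tabular}{l|cccc}
Schedules in a lottery & $1$ & $2$ & $n^{\Omega(1)}$ & unrestricted ($n\geq5$)\\ \hline
Optimal ex-post PoA & $n$~\cite{FGL} & $\Theta(\log n/\log\log n)$ & $\Theta(1)$ & $\varphi^2$
\end{tabular}
\end{center}

\paragraph{Deterministic mechanisms:}
The randomness can also be supplied by the machines. For $n\geq3$, the guarantees $(\alpha,\beta(\alpha))$ are achieved in \emph{mixed} equilibria by a deterministic mechanism that has no pure equilibrium (Theorem~\ref{thm:mixed}). The assumption that pure equilibria exist is therefore essential for the lower bound of~\cite{FGL}.

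\medskip
The purpose of our mechanisms is to identify what is achievable. They rely on complete information, since each machine is asked about a neighbour's processing times, and we do not claim that they run in polynomial time.

\subsection{Related Work}

\subsubsection{Scheduling with Selfish Machines}

The closest work is~\cite{FGL}. Besides the lower bounds above, it determines the frontier of deterministic anonymous task-independent mechanisms, which is the curve $(\poa-1)(\pos-1)=(n-1)^2$ for $\poa\geq n$. For randomized truthful mechanisms, the lower bound of $(n+1)/2$ appears in the recent papers of Anastasiadis et al.~\cite{ACKKS} and Wang, Xu and Zhang~\cite{WXZ}; see also Li~\cite{Li}. Our results show that, under complete information, dropping truthfulness takes randomized mechanisms from a linear guarantee in expectation to a constant guarantee in every realization. Randomized non-truthful scheduling was studied by Giannakopoulos, Koutsoupias and Kyropoulou~\cite{GKK} in a different model, where there are no payments, machines are bound by their reports, and the makespan is measured in expectation.

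\subsubsection{Implementation with Lotteries}

Equilibrium monotonicity is a form of Maskin's condition for Nash implementation~\cite{Maskin}. Matsushima~\cite{Matsushima} and Abreu and Sen~\cite{AS} showed that the condition can be circumvented by allowing arbitrary outcomes with small probability. Bochet and Maniquet~\cite{BM} characterized what remains implementable when the supports of the equilibrium lotteries are restricted, which is the abstract form of our ex-post requirement. Mezzetti and Renou~\cite{MR} showed that implementation in mixed equilibria can also go beyond Maskin monotonicity.

Our Lemmas~\ref{lem:mono} and~\ref{lem:implement} are scheduling counterparts of such characterizations, and we claim no novelty for the principle behind them. The cyclic reports in our mechanism follow Saijo~\cite{Saijo}, and letting neighbours set an agent's prices goes back at least to Walker~\cite{Walker}. Our contribution is to solve the extremal scheduling problems to which these lemmas lead.

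\section{Model and Notation}

There are $n\geq2$ machines and a set $J$ of $m\geq1$ tasks. Machine $i$ needs time $t_{i,j}\geq0$ for task $j$. The matrix $\vt$ is the \emph{profile}, and $t_i(S)=\sum_{j\in S}t_{i,j}$. A \emph{schedule} $x$ assigns each task $j$ to a machine $x(j)$. We write $x_i$ for the set of tasks on machine $i$ and $C(x|\vt)=\max_i t_i(x_i)$ for the makespan. The optimal makespan is $\opt(\vt)$. When $\vt$ is fixed, $\opt(S)$ denotes the optimal makespan of the tasks in $S\subseteq J$ alone. Logarithms are in base $2$.

A \emph{(randomized) mechanism} $\mech$ specifies, for every $m$, a set of reports for each machine. It maps each vector of reports to a lottery over schedules and nonnegative payments $\pi_i$ with finite expectations. The utility of machine $i$ is the expectation of $\pi_i-t_i(x_i)$. An \emph{equilibrium} under $\vt$ is a vector of reports from which no machine can profitably deviate. As in~\cite{FGL}, we consider only mechanisms that have an equilibrium under every profile. Reports in~\cite{FGL} are vectors in $\Rgeq^m$. Our lower bounds allow arbitrary report sets, and our mechanisms can be put in that format by relabelling their reports with a bijection.

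The \emph{support} of an equilibrium is the set of schedules that it produces with positive probability, and its \emph{ex-post makespan} is the largest makespan in its support. We define $\poa(\mech)$ as the least $\alpha$ such that, for all $m$ and $\vt$, every equilibrium has ex-post makespan at most $\alpha\cdot\opt(\vt)$; it is infinite if no such $\alpha$ exists. Replacing ``every equilibrium'' by ``some equilibrium'' defines $\pos(\mech)$. For deterministic mechanisms these are the usual notions.

\subsection{Safe Families of Schedules}

\begin{definition}[Discounts and safety]
Let $\Sigma$ be a nonempty family of schedules. A task is \emph{pinned} to machine $i$ if every schedule in $\Sigma$ puts it on $i$. A task that is not pinned is \emph{floating}. A \emph{discount} of $\vt$ is a profile obtained by weakly decreasing entries $t_{i,j}$ for which $j$ is pinned to $i$, and keeping all other entries. The family is \emph{$\alpha$-safe} for $\vt$ if
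\[
C(x|\vt')\leq\alpha\cdot\opt(\vt')\qquad\text{for every $x\in\Sigma$ and every discount $\vt'$ of $\vt$.}
\]
It is an \emph{$(\alpha,\beta)$-family} for $\vt$ if, in addition, $C(x|\vt)\leq\beta\cdot\opt(\vt)$ for every $x\in\Sigma$.
\end{definition}

If $U$ is the set of floating tasks, then no discount has an optimum below $\opt(U)$. This is the benefit of letting tasks float. The cost is that each of them needs two different positions in good schedules.

\section{The Inefficiency of All Randomized Mechanisms}

We begin by adapting the monotonicity lemma of~\cite[Lemma~1]{FGL} to lotteries.

\begin{lemma}\label{lem:mono}
An equilibrium under $\vt$ with support $\Sigma$ remains an equilibrium under every discount of $\vt$ with respect to $\Sigma$. In particular, if $\poa(\mech)\leq\alpha$, then $\Sigma$ is $\alpha$-safe for $\vt$.
\end{lemma}

\begin{proof}
Suppose that the entries of machine $i$ decrease by a total of $\delta$. In equilibrium she receives all the affected tasks with probability $1$, so her utility increases by $\delta$. The utility of any deviation increases by at most $\delta$.
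\end{proof}

\subsection{PoA/PoS Trade-off}

The hard instance is a geometric chain of tasks, all of which are fastest on the same machine. Moving any one of them is slightly too expensive to be safe, so they accumulate on that machine.

\begin{theorem}\label{thm:lower}
Every mechanism $\mech$ for $n\geq5$ machines has $\poa(\mech)\geq\varphi^2$. Moreover, for every $\alpha\geq\varphi^2$,
\[
\poa(\mech)\leq\alpha\quad\Longrightarrow\quad\pos(\mech)\geq\beta(\alpha).
\]
\end{theorem}

\begin{proof}
We show that for every $q\geq\varphi$,
\begin{equation}\label{eq:lower}
\poa(\mech)<q+1\quad\Longrightarrow\quad
\poa(\mech)\geq\frac{q}{q-1}\ \text{ and }\ \pos(\mech)\geq1+\frac{q}{q^2-1}.
\end{equation}
This suffices. For $q=\varphi$, both $q+1$ and $q/(q-1)$ equal $\varphi^2$, so $\poa(\mech)<\varphi^2$ is impossible. The trade-off follows by letting $q$ decrease to $\alpha-1$.

Assume that $\poa(\mech)<q+1$ and fix an integer $s\geq1$. Call machine $1$ the \emph{hub} and machines $2,\dots,5$ the \emph{helpers}. Each of these five machines has its own \emph{anchor} task, of time $q+1$ for the hub and $1$ for each helper. There are also \emph{chain} tasks $j=1,\dots,s$, of time $a_j=q^{1-j}$ on the hub and $qa_j$ on every helper. All other entries of $\vt$ equal $(q+1)^2$.

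For every $h$, the chain tasks $j\geq h$ fit on any three helpers with load at most $qa_h$ on each. Indeed, split them into $\{h\}$, $\{h+1,h+2\}$ and $\{h+3,h+4,\dots\}$, and note that $q^{-1}+q^{-2}\leq1$ and $\sum_{i\geq3}q^{-i}=1/(q^2(q-1))\leq1$. Taking $h=1$ gives $\opt(\vt)\leq q+1$.

Consider the support of any equilibrium under $\vt$. Its schedules have makespan less than $(q+1)^2$. Hence the anchors are pinned to their owners, and the chain tasks use only the hub and the helpers.

\begin{claim}\label{cl:chain}
All chain tasks are pinned to the hub.
\end{claim}
\begin{proof}
Otherwise, let $h$ be the first one that is not. Some schedule $x$ in the support puts $h$ on a helper $k$. Discount the anchor of $k$ to $a_h$, and discount the other anchors and the chain tasks $j<h$ to $0$. Now $x$ has makespan at least $(q+1)a_h$. The optimum is at most $a_h$: keep the discounted tasks in place, put $h$ on the hub, and put the tasks $j>h$ on the other three helpers, with load at most $qa_{h+1}=a_h$ on each. By Lemma~\ref{lem:mono}, this contradicts $\poa(\mech)<q+1$.
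\end{proof}

Let $A=a_1+\dots+a_s$. By Claim~\ref{cl:chain}, the hub has load $q+1+A$ in every equilibrium, so $\pos(\mech)\geq1+A/(q+1)$. Next, discount all anchors to $0$. The hub still has load $A$, whereas task $1$ on the hub and the rest of the chain on the helpers give makespan $1$. Thus $\poa(\mech)\geq A$. As $s\to\infty$ we have $A\to q/(q-1)$, which proves~\eqref{eq:lower}.
\end{proof}

\section{Optimal Mechanisms on the Pareto Frontier}\label{sec:upper}

In this section we match Theorem~\ref{thm:lower}. We first turn safe families into mechanisms, and then construct the families.

\subsection{From Safe Families to Mechanisms}

Let $\Lambda$ be a rule that assigns a nonempty finite list $\Lambda(\vp)$ of schedules to every profile $\vp$. Machine indices are taken modulo $n$.

\begin{definition}[Neighbour-Price mechanism $\mech_\Lambda$]
Machine $i$ reports a bid $\vb_i\in\Rgeq^m$ for herself and a price vector $\vp_{i+1}\in\Rgeq^m$ for machine $i+1$. She \emph{objects} if $\vb_i\neq\vp_i$.
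\begin{itemize}
\item If nobody objects, draw a schedule uniformly from $\Lambda(\vp)$, where $\vp=(\vp_1,\dots,\vp_n)$.
\item If only $i$ objects, give her the tasks with $b_{i,j}<p_{i,j}$ and give the rest to machine $i+1$.
\item If two or more machines object, give all tasks to machine $1$.
\end{itemize}
In all cases, machine $i$ is paid $p_{i,j}$ for each task $j$ that she receives, plus a bonus of $1$ if machine $i+1$ does not object.
\end{definition}

\begin{lemma}\label{lem:implement}
If $\Lambda(\vp)$ is an $(\alpha,\beta)$-family for every $\vp$, then $\mech_\Lambda$ has an equilibrium under every profile, $\poa(\mech_\Lambda)\leq\alpha$ and $\pos(\mech_\Lambda)\leq\beta$.
\end{lemma}

\begin{proof}
Machine $i$ does not control $\vp_i$. Whatever she reports, her \emph{profit}, meaning her utility without the bonus, is at most $g_i=\sum_j\max\{p_{i,j}-t_{i,j},0\}$. Let $\vb_i^*$ be the bid that equals $0$ where $t_{i,j}<p_{i,j}$ and $p_{i,j}+1$ elsewhere. This bid is an objection, and it yields profit $g_i$ if nobody else objects.

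First, nobody objects in equilibrium. Suppose that $i+1$ does. Let $i$ deviate by bidding $\vb_i^*$ and setting $\vp_{i+1}=\vb_{i+1}$, which gains her the bonus. If some machine outside $\{i,i+1\}$ objects, then there are at least two objections both before and after the deviation, and her profit is unchanged. Otherwise she becomes the only objector and gets profit $g_i$. The deviation is beneficial in both cases.

When nobody objects, machine $i$ can obtain utility $g_i+1$ by bidding $\vb_i^*$, and she cannot obtain more. So the equilibria are exactly the reports without objections for which every schedule in $\Lambda(\vp)$ gives every machine $i$ profit $g_i$. Equivalently, for all $x\in\Lambda(\vp)$ and all $i,j$,
\begin{equation}\label{eq:equil}
t_{i,j}\leq p_{i,j}\ \text{ if }x(j)=i,\qquad t_{i,j}\geq p_{i,j}\ \text{ if }x(j)\neq i.
\end{equation}
In particular $\vb=\vp=\vt$ is an equilibrium, which proves existence and the PoS bound. For an arbitrary equilibrium, let $\vt'$ be the entrywise minimum of $\vt$ and $\vp$. By~\eqref{eq:equil}, $\vt'$ is a discount of $\vp$, and every $x\in\Lambda(\vp)$ satisfies
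\[
C(x|\vt)=C(x|\vt')\leq\alpha\cdot\opt(\vt')\leq\alpha\cdot\opt(\vt).\qedhere
\]
\end{proof}

\begin{remark}\label{rem:expected}
In these equilibria no machine regrets her report, even after seeing the outcome of the lottery. Also, the proof works for any positive probabilities on $\Lambda(\vp)$. This explains why the expected makespan is easy to optimize. If $\opt(\vp)=0$, output an optimal schedule. Otherwise list \emph{all} schedules and put almost all the probability on an optimal one; then~\eqref{eq:equil} forces $\vp=\vt$. Every equilibrium is within a factor $1+\delta$ of optimal in expectation, for any desired $\delta>0$, but the ex-post PoA is infinite.
\end{remark}

\subsection{Constructing Safe Families}\label{sec:construct}

Fix a profile $\vt$. A task with time $0$ on some machine can be pinned there. It then affects neither the makespans nor the optimum under any discount, so we may ignore it. We may therefore assume that all entries of $\vt$ are positive and, by scaling, that $\opt(\vt)=1$.

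Fix $\alpha\geq\varphi^2$ and put $\gamma=\alpha-1$ and $\eps=\gamma/(\gamma^2-1)$, so that $\beta(\alpha)=1+\eps$. Our construction works in phases. Phase $\ell$ has a \emph{load bound} $\omega_\ell$ and a \emph{slack} $c_\ell$, given by
\[
\omega_0=1,\qquad \omega_\ell=\gamma^{1-\ell}/\alpha\quad(\ell\geq1),\qquad c_\ell=\eps\gamma^{-\ell}\quad(\ell\geq0).
\]
Direct calculation, using $\gamma\geq\varphi$ for the last inequality, gives
\begin{equation}\label{eq:params}
\omega_\ell+c_\ell=c_{\ell-1}=\gamma c_\ell\quad(\ell\geq1),\qquad 1+\eps\leq\alpha\eps,\qquad \alpha\leq\gamma^2.
\end{equation}

We maintain a schedule $y$ and a set $U$ of candidates for floating. We discard a candidate if moving it would exceed the slack, or would cost too much compared to $\opt(U)$. When $\opt(U)$ has dropped far enough, we reschedule the remaining candidates. Let
\[
d_j=\min_{i\neq y(j)}t_{i,j}
\]
denote the cost of the cheapest move of task $j$ from its current position.

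\begin{definition}[Peeling procedure]
Start in phase $\ell=0$, with $U=J$ and an optimal schedule $y$. While $U\neq\emptyset$, apply the first applicable rule.
\begin{enumerate}
\item If $\opt(U)\leq\omega_{\ell+1}$, replace $y$ on $U$ by an optimal schedule of $U$ and begin phase $\ell+1$.
\item If some $j\in U$ has $d_j>\min\{c_\ell,\gamma\cdot\opt(U)\}$, remove one such task from $U$.
\item Stop.
\end{enumerate}
\end{definition}

The procedure terminates, because $\omega_\ell\to0$ and all entries are positive. A removed task is never rescheduled. From now on, $U$ and $y$ denote the final set and schedule, $r$ is the last phase, and $L=\opt(U)$. Let $J_\ell$ be the set of candidates at the beginning of phase $\ell$. For every machine $i$, the construction ensures that
\begin{equation}\label{eq:phases}
t_i\bigl(y_i\cap(J_\ell\setminus J_{\ell+1})\bigr)\leq\omega_\ell\quad(\ell<r),\qquad t_i(y_i\cap J_r)\leq\omega_r.
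\end{equation}
If $U\neq\emptyset$, then the procedure stopped by rule 3, so
\begin{equation}\label{eq:stop}
L>\omega_{r+1}\qquad\text{and}\qquad d_j\leq\min\{c_r,\gamma L\}\ \text{ for all }j\in U.
\end{equation}

We next specify how much of $U$ each machine may receive. Let $F_i=t_i(y_i\setminus U)$. For $z\in[0,F_i]$, let $V_i(z)$ be the optimal makespan of $U$ when machine $i$ starts with load $z$ and the others start empty. This is a continuous function of $z$, so we can define the \emph{capacity}
\[
\kappa_i=\min_{0\leq z\leq F_i}\bigl(\alpha V_i(z)-z\bigr).
\]
Since $V_i(z)\geq\max\{z,L\}$, we have
\begin{equation}\label{eq:cap}
\alpha V_i(z)-z\geq\gamma V_i(z)\geq\gamma L,\qquad\text{and hence}\qquad\kappa_i\geq\gamma L.
\end{equation}
Call a schedule $x$ \emph{admissible} if it agrees with $y$ outside $U$ and, for every machine $i$,
\[
\text{(A1)}\quad t_i(x_i\cap J_r)\leq\omega_r+c_r,
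\qquad\qquad
\text{(A2)}\quad t_i(x_i\cap U)\leq\kappa_i.
\]

\begin{lemma}[``Every remaining task can float'']\label{lem:float}
The schedule $y$ is admissible. For every $j\in U$ there is an admissible schedule $x^j$ with $x^j(j)\neq y(j)$.
\end{lemma}

\begin{proof}
By~\eqref{eq:phases}, $y$ satisfies (A1). The rest is trivial if $U=\emptyset$, so assume~\eqref{eq:stop}. If $r\geq1$, then $t_i(y_i\cap U)\leq\omega_r=\gamma\omega_{r+1}<\gamma L\leq\kappa_i$. If $r=0$, then for every $z\in[0,F_i]$,
\[
t_i(y_i\cap U)+z\leq1=\alpha\omega_1<\alpha L\leq\alpha V_i(z).
\]
In both cases $y$ satisfies (A2).

Fix $j\in U$ and a machine $k\neq y(j)$ with $t_{k,j}=d_j$. Moving $j$ to $k$ in $y$ preserves (A1), by~\eqref{eq:phases} and $d_j\leq c_r$. It also preserves (A2) on all machines other than $k$. So we are done, unless
\begin{equation}\label{eq:fail}
\kappa_k<t_k(y_k\cap U)+d_j.
\end{equation}
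Assume~\eqref{eq:fail}, and choose $z\in[0,F_k]$ such that $\kappa_k=\alpha V-z$, where $V=V_k(z)$.

We first show that $V<c_r$. If $r\geq1$, then $\gamma V\leq\kappa_k<\omega_r+c_r=\gamma c_r$. If $r=0$, then
\[
\alpha V=\kappa_k+z<t_k(y_k)+d_j\leq1+\eps\leq\alpha c_0.
\]

Next, we find a schedule $w$ of $U$ such that
\begin{equation}\label{eq:w}
\max_i t_i(w_i)\leq\min\{V,\gamma L\}\qquad\text{and}\qquad t_k(w_k)+d_j\leq\kappa_k.
\end{equation}

\underline{Case 1:} $V\leq\gamma L$. Take a schedule attaining $V_k(z)$. Its loads are at most $V$, and $t_k(w_k)+d_j\leq(V-z)+\gamma L\leq\alpha V-z$.

\underline{Case 2:} $V>\gamma L$. Take an optimal schedule of $U$. Its loads are at most $L$, and $t_k(w_k)+d_j\leq\alpha L\leq\gamma^2L<\gamma V\leq\kappa_k$.

\smallskip
Let $x^j$ put $j$ on $k$, follow $w$ on $U\setminus\{j\}$, and follow $y$ outside $U$. A machine $i\neq k$ receives load at most $\min\{c_r,\gamma L\}$ from $U$. Together with~\eqref{eq:phases} and~\eqref{eq:cap}, this gives (A1) and (A2) for $i$. Machine $k$ receives load at most $\kappa_k$ from $U$, which is (A2). By~\eqref{eq:fail}, this exceeds her load from $U$ in $y$ by less than $d_j\leq c_r$, which gives (A1).
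\end{proof}

Let $\Sigma=\{y\}\cup\{x^j:j\in U\}$. Its floating tasks are exactly those of $U$.

\begin{lemma}[``Every removed task can stay pinned'']\label{lem:safe}
$\Sigma$ is an $(\alpha,1+\eps)$-family for $\vt$.
\end{lemma}

\begin{proof}
Fix $x\in\Sigma$ and a machine $k$. By~\eqref{eq:phases}, (A1) and the first identity in~\eqref{eq:params},
\begin{equation}\label{eq:tail}
t_k(x_k\cap J_\ell)\leq\omega_\ell+\dots+\omega_r+c_r=\omega_\ell+c_\ell\qquad(0\leq\ell\leq r).
\end{equation}
For $\ell=0$ this is the required bound $t_k(x_k)\leq1+\eps$.

It remains to show that $t'_k(x_k)\leq\alpha\cdot\opt(\vt')$ for every discount $\vt'$. We may assume that all tasks pinned to other machines are discounted to $0$, as this can only decrease the right-hand side. Let $T$ be the set of tasks pinned to $k$. We use strong induction on the number of $j\in T$ with $t'_{k,j}>0$. Let $V=\opt(\vt')$, and let $x^*$ be an optimal schedule for $\vt'$.

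Suppose first that $x^*$ keeps all of $T$ on $k$. Then $z=t'_k(T)$ lies in $[0,F_k]$, and $V\geq V_k(z)$ because the tasks of $U$ are not discounted. By (A2),
\[
t'_k(x_k)\leq z+\kappa_k\leq\alpha V_k(z)\leq\alpha V.
\]

Otherwise, among the tasks of $T$ that $x^*$ puts elsewhere, let $j$ be the first to have been removed by the procedure. Let $\ell$ be the phase of its removal, and let $S\subseteq J_\ell$ be the set of candidates just before it. By the choice of $j$, the schedule $x^*$ keeps $T\setminus S$ on $k$. Hence
\begin{equation}\label{eq:split}
t'_k(x_k)=t'_k(T\setminus S)+t'_k(x_k\cap S)\leq V+t'_k(x_k\cap S).
\end{equation}
The time of $j$ on machine $x^*(j)\neq k$ is not discounted, so
\[
V\geq d_j>\min\{c_\ell,\gamma\cdot\opt(S)\},
\]
where $\opt(S)$ refers to the original profile $\vt$.

\underline{Case 1:} $V>c_\ell$. If $\ell=0$, then $t'_k(x_k)\leq1+\eps\leq\alpha c_0<\alpha V$. If $\ell\geq1$, then~\eqref{eq:tail} and~\eqref{eq:split} give $t'_k(x_k)\leq V+\gamma c_\ell<\alpha V$.

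\underline{Case 2:} $V>\gamma\cdot\opt(S)$. Obtain $\vt''$ from $\vt'$ by discounting $T\setminus S$ to $0$. Every task outside $S$ now takes no time on the machine to which it is pinned. Thus $\opt(\vt'')\leq\opt(S)<V/\gamma$. In particular $\vt''\neq\vt'$, so the induction hypothesis applies to $\vt''$. By~\eqref{eq:split} and $\alpha\leq\gamma^2$,
\[
t'_k(x_k)\leq V+t''_k(x_k)\leq V+\alpha V/\gamma\leq(1+\gamma)V=\alpha V.\qedhere
\]
\end{proof}

Combining Lemmas~\ref{lem:implement} and~\ref{lem:safe}, and noting that $|\Sigma|\leq m+1$, we obtain our main result.

\begin{theorem}\label{thm:upper}
For every $n\geq2$ and $\alpha\geq\varphi^2$ there is a mechanism with $\poa\leq\alpha$ and $\pos\leq\beta(\alpha)$. On $m$ tasks, each of its lotteries uses at most $m+1$ schedules.
\end{theorem}

Together with Theorem~\ref{thm:lower}, this determines the frontier.

\begin{corollary}
For $n\geq5$ and reals $\alpha,\beta$, a mechanism with $\poa\leq\alpha$ and $\pos\leq\beta$ exists if and only if
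\[
\alpha\geq\frac{3+\sqrt5}{2}\qquad\text{and}\qquad\beta\geq1+\frac{\alpha-1}{\alpha(\alpha-2)}.
\]
\end{corollary}

\section{The Inefficiency of Small Lotteries}

A \emph{$Q$-outcome mechanism} gives positive probability to at most $Q$ schedules on each vector of reports. For example, a mechanism that flips $b$ coins is a $2^b$-outcome mechanism. The floating tasks can no longer be moved one at a time, and the tasks that move together may overload their destinations.

\subsection{A Lower Bound}

Our instance has classes of tasks at rapidly growing scales. This idea is borrowed from the construction of dense graphs without regular subgraphs by Pyber, R\"odl and Szemer\'edi~\cite{PRS}.

\begin{theorem}\label{thm:fewlower}
Let $Q,s$ be positive integers. If $n\geq(3Qs^2)^{s+1}+s$, then every $Q$-outcome mechanism for $n$ machines has $\poa\geq s$.
\end{theorem}

\begin{proof}
Assume that $\poa<s$ and let $B=3Qs^2$. Designate $s$ machines as \emph{servers} $1,\dots,s$, and $B^{s+1}$ other machines as \emph{clients}. For each client $u$ and each \emph{class} $h\in\{1,\dots,s\}$ there is a task $(u,h)$, of time $1$ on $u$ and $B^{-h}$ on server $h$. All other entries equal $s^2$. The optimum is at most $s$. Hence the schedules in the support of an equilibrium have makespan less than $s^2$, and put each task on its client or its server.

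Fix an equilibrium. Let $A_h$ be the set of clients $u$ such that some schedule in the support puts $(u,h)$ on server $h$. There are at most $Q$ schedules, so $|A_h|\leq Qs^2B^h=B^{h+1}/3$. It follows that
\begin{equation}\label{eq:count}
|A_1\cup\dots\cup A_h|\leq\tfrac23B^{h+1}\qquad(0\leq h\leq s).
\end{equation}
In particular, some client $u_0$ belongs to no $A_h$, and all her $s$ tasks are pinned to her. Discount every other pinned task to $0$. The equilibrium still has makespan at least $s$.

We now schedule the discounted instance with makespan at most $1$. Keep the discounted tasks in place and send the tasks of $u_0$ to their servers. Every client with floating tasks keeps the one of lowest class and sends the others to their servers. Each client then has load at most $1$. A client who sends a floating task to server $h$ also has a floating task of lower class, so she belongs to $A_1\cup\dots\cup A_{h-1}$. By~\eqref{eq:count}, server $h$ has load at most $B^{-h}(1+\frac23B^h)\leq1$. By Lemma~\ref{lem:mono}, this contradicts $\poa<s$.
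\end{proof}

\subsection{Asymptotically Optimal Mechanisms}

\begin{theorem}\label{thm:fewupper}
Let $n,Q,R\geq2$ be integers with $(2R(Q-1))^{R-1}\geq n$. There is a $Q$-outcome mechanism for $n$ machines with $\poa\leq6R+1$ and $\pos\leq2$. Its only randomness is one uniform draw from $Q$ values.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:implement}, it suffices to find for every $\vt$ a $(6R+1,2)$-family given as a list of $Q$ schedules, with repetitions allowed. As in Section~\ref{sec:construct}, assume that all entries are positive and that $\opt(\vt)=1$. Let $e_k(T)$ be the optimal makespan of a set $T$ of tasks when machine $k$ may not be used. This function is monotone and subadditive in $T$.

Put $W_\ell=2^{-\ell}$. We construct schedules $y^0,y^1,\dots$, starting from an optimal schedule $y^0$. Given $y^\ell$, choose for each machine $k$ a set $M_k\subseteq y^\ell_k$ that maximizes $t_k(M_k)$ subject to $e_k(M_k)\leq W_\ell$. Let $M=\bigcup_kM_k$. If $M=\emptyset$ or $\opt(M)>W_{\ell+1}$, stop. Otherwise, obtain $y^{\ell+1}$ by replacing $y^\ell$ on $M$ with an optimal schedule of $M$. The process stops at the latest when $W_\ell$ is below every entry of $\vt$.

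\begin{claim}\label{cl:evict}
If $T\subseteq y^\ell_k$ and $e_k(T)\leq W_\ell$, then $t_k(T)\leq2W_\ell$.
\end{claim}
\begin{proof}
This is clear for $\ell=0$. Consider the step from $y^\ell$ to $y^{\ell+1}$, with its sets $M_k$ and $M$. Let $T\subseteq y^{\ell+1}_k$ satisfy $e_k(T)\leq W_{\ell+1}$. Since $M$ was rescheduled with makespan at most $W_{\ell+1}$, we have $t_k(T\cap M)\leq W_{\ell+1}$. For the same reason, the set $M'=M_k\setminus y^{\ell+1}_k$ satisfies
\[
e_k(M')\leq W_{\ell+1}\qquad\text{and}\qquad t_k(M')\geq t_k(M_k)-W_{\ell+1}.
\]
The disjoint union $M'\cup(T\setminus M)$ is contained in $y^\ell_k$, and its $e_k$-value is at most $2W_{\ell+1}=W_\ell$. The maximality of $M_k$ now gives $t_k(T\setminus M)\leq W_{\ell+1}$.
\end{proof}

Let $y=y^r$ be the last schedule and $W=W_r$. From now on, $M_k$ and $M$ are the sets chosen for $y^r$. Every task in $y_k\setminus y^\ell_k$ was placed on $k$ by a later rescheduling, so
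\[
t_k(y_k\setminus y^\ell_k)\leq W_{\ell+1}+\dots+W_r=W_\ell-W.
\]
Consequently $C(y|\vt)\leq2-W$. By Claim~\ref{cl:evict}, for every $\ell\leq r$ we also have
\begin{equation}\label{eq:evict}
T\subseteq y_k\ \text{ and }\ e_k(T)\leq W_\ell\quad\Longrightarrow\quad t_k(T)\leq3W_\ell-W.
\end{equation}

Say that a schedule of a set of tasks \emph{avoids} $y$ if it puts no task $j$ on $y(j)$. A set is \emph{movable} if it has a schedule of makespan at most $W$ that avoids $y$. The empty set and the sets $M_k$ are movable.

\begin{claim}\label{cl:merge}
If $M\neq\emptyset$, then some union $U$ of $Q-1$ movable sets has $\opt(U)>W/(2R)$.
\end{claim}
\begin{proof}
Suppose not. We maintain a collection of disjoint movable sets, initially $M_1,\dots,M_n$. For each $k$, the surviving tasks of $M_k$ will always lie in a single set of the collection.

In one round, group the sets into as few batches of at most $Q-1$ sets as possible. By assumption, the union of each batch has a schedule of makespan at most $W/(2R)$. \emph{Retire} every task $j$ that this schedule puts on $y(j)$. The surviving tasks of $M_k$ were in one batch, so those retired in this round take time at most $W/(2R)$ on $k$. What remains of each batch has a schedule of makespan at most $W/(2R)$ that avoids $y$. We can therefore merge these remainders, up to $2R$ at a time, into movable sets.

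A round turns $N$ sets into at most $\lceil N/(2R(Q-1))\rceil$ sets. After $R-1$ rounds only one movable set is left, and its optimum is at most $W/(2R)$. Schedule it optimally and put each retired task $j$ on $y(j)$. This gives $\opt(M)\leq R\cdot W/(2R)=W/2$, which contradicts the stopping rule.
\end{proof}

If $M=\emptyset$, our list consists of $Q$ copies of $y$. Otherwise, it consists of $y$ and one schedule for each of the $Q-1$ sets in Claim~\ref{cl:merge}. That schedule places the set with makespan at most $W$ while avoiding $y$, and follows $y$ on all other tasks. The floating tasks are then exactly those of $U$. In either case, every schedule $x$ in the list has $t_k(x_k\setminus y_k)\leq W$ for all $k$, so $C(x|\vt)\leq2$.

To prove safety, fix such an $x$, a machine $k$ and a discount $\vt'$, and let $V=\opt(\vt')$. Fix an optimal schedule for $\vt'$, and let $T$ be the set of tasks of $y_k$ that it puts on other machines. Only entries of the form $t_{y(j),j}$ can be discounted, so $e_k(T)\leq V$. Moreover $t'_k(y_k\setminus T)\leq V$, and hence
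\[
t'_k(x_k)\leq V+t_k(T)+W.
\]
There are four cases.
\begin{itemize}
\item If $V>1$, then $t'_k(x_k)\leq2<2V$.
\item If $W<V\leq1$, choose $\ell\leq r$ with $W_\ell/2<V\leq W_\ell$. By~\eqref{eq:evict}, $t'_k(x_k)\leq V+3W_\ell<7V$.
\item If $V\leq W$ and $M\neq\emptyset$, then $V\geq\opt(U)>W/(2R)$. By~\eqref{eq:evict}, $t'_k(x_k)\leq V+3W<(6R+1)V$.
\item If $V\leq W$ and $M=\emptyset$, then $x=y$, and the maximality of $M_k$ forces $T=\emptyset$. So $t'_k(x_k)\leq V$.\qedhere
\end{itemize}
\end{proof}

\begin{corollary}\label{cor:few}
Let $n,Q\geq2$ and $\lambda=\log n/\log(Q\log n)$. Every $Q$-outcome mechanism for $n$ machines has $\poa\geq\max\{1,\lfloor\lambda/7\rfloor\}$, and some $Q$-outcome mechanism has $\poa\leq12\lambda+13$ and $\pos\leq2$.
\end{corollary}

\begin{proof}
Let $X=Q\log n\geq2$, so that $X^\lambda=n$. If $s=\lfloor\lambda/7\rfloor\geq1$, then $s\leq\log n$ and $3Qs^2\leq X^3$. Thus $(3Qs^2)^{s+1}+s\leq X^{6s}+s\leq X^{7s}\leq n$, and Theorem~\ref{thm:fewlower} applies. For $R=\lceil2\lambda\rceil+1$ we have $2R(Q-1)\geq RQ\geq2X/\log X\geq\sqrt X$. Thus $(2R(Q-1))^{R-1}\geq X^\lambda=n$, and Theorem~\ref{thm:fewupper} applies with $6R+1\leq12\lambda+13$.
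\end{proof}

\section{Discussion and Future Directions}

\subsection{The Role of Pure Equilibria}

A lottery can also arise from mixed strategies. Here we consider Borel measurable mechanisms, and mixed Nash equilibria in which all expected utilities are finite. The \emph{mixed} ex-post PoA and PoS are defined as before, with these equilibria in place of pure ones. Only mixed equilibria are required to exist.

\begin{theorem}\label{thm:mixed}
For every $n\geq3$ and $\alpha\geq\varphi^2$, there is a deterministic mechanism that has a mixed equilibrium under every profile, mixed ex-post PoA at most $\alpha$, and mixed ex-post PoS at most $\beta(\alpha)$. For $n\geq5$, the lower bounds of Theorem~\ref{thm:lower} also hold for the mixed notions, even for randomized mechanisms.
\end{theorem}

The proof is in Appendix~\ref{app:mixed}. It excludes unwanted equilibria by denying some machine a best response, as the integer games of implementation theory do. It is therefore open to Jackson's criticism of such devices~\cite{Jackson}. The Neighbour-Price mechanism does not use this device, but we make no claim about its mixed equilibria.

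\subsection{Few Machines and Limited Information}

Our upper bound holds for all $n\geq2$, but the lower bound uses five machines. We leave open the exact frontiers for $n\in\{2,3,4\}$. For $n=2$ the frontier is certainly different, since the deterministic mechanisms of~\cite{FGL} already reach a PoA below $\varphi^2$.

The equilibrium that gives our PoS bound requires each machine to report a neighbour's processing times exactly. It would be interesting to know which ex-post guarantees survive when these times are known only approximately.

\subsection{Computational Considerations}

Both constructions compute optimal schedules of subsets of the tasks. This problem is NP-hard, but it has a polynomial-time $2$-approximation~\cite{LST}. We leave open whether the exact frontier can be attained by a polynomial-time mechanism, for example by having the machines supply the schedules and expose unsafe ones.

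\begin{thebibliography}{99}
\small

\bibitem{AS} D.~Abreu and A.~Sen. Virtual implementation in Nash equilibrium. \emph{Econometrica}, 59:997--1021, 1991.

\bibitem{ACKKS} G.~Anastasiadis, G.~Christodoulou, E.~Koutsoupias, A.~Kov\'acs, and C.~Schecker. Tight bounds for fractional and randomized truthful scheduling. arXiv:2611.06642, 2026.

\bibitem{ADKTWR} E.~Anshelevich, A.~Dasgupta, J.~Kleinberg, \'E.~Tardos, T.~Wexler, and T.~Roughgarden. The price of stability for network design with fair cost allocation. \emph{SIAM Journal on Computing}, 38, 2008.

\bibitem{BM} O.~Bochet and F.~Maniquet. Virtual Nash implementation with admissible support. \emph{Journal of Mathematical Economics}, 46(1):99--108, 2010.

\bibitem{CKK} G.~Christodoulou, E.~Koutsoupias, and A.~Kov\'acs. A proof of the Nisan--Ronen conjecture. In \emph{STOC}, 2023.

\bibitem{FGL} A.~Filos-Ratsikas, Y.~Giannakopoulos, and P.~Lazos. The Pareto frontier of inefficiency in mechanism design. In \emph{WINE}, pages 186--199, 2019. Full version: arXiv:1809.03454.

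\bibitem{GKK} Y.~Giannakopoulos, E.~Koutsoupias, and M.~Kyropoulou. The anarchy of scheduling without money. arXiv:1607.03688, 2016.

\bibitem{Jackson} M.~O. Jackson. Implementation in undominated strategies: A look at bounded mechanisms. \emph{Review of Economic Studies}, 59, 1992.

\bibitem{KP} E.~Koutsoupias and C.~Papadimitriou. Worst-case equilibria. In \emph{STACS}, 1999.

\bibitem{LST} J.~K. Lenstra, D.~B. Shmoys, and \'E.~Tardos. Approximation algorithms for scheduling unrelated parallel machines. \emph{Mathematical Programming}, 46, 1990.

\bibitem{Li} Y.~Li. Sharp bounds for truthful-in-expectation scheduling. arXiv:2611.05134, 2026.

\bibitem{Maskin} E.~Maskin. Nash equilibrium and welfare optimality. \emph{Review of Economic Studies}, 66, 1999.

\bibitem{Matsushima} H.~Matsushima. A new approach to the implementation problem. \emph{Journal of Economic Theory}, 45, 1988.

\bibitem{MR} C.~Mezzetti and L.~Renou. Implementation in mixed Nash equilibrium. \emph{Journal of Economic Theory}, 147, 2012.

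\bibitem{NR} N.~Nisan and A.~Ronen. Algorithmic mechanism design. \emph{Games and Economic Behavior}, 35, 2001.

\bibitem{PRS} L.~Pyber, V.~R\"odl, and E.~Szemer\'edi. Dense graphs without 3-regular subgraphs. \emph{Journal of Combinatorial Theory, Series B}, 63, 1995.

\bibitem{Saijo} T.~Saijo. Strategy space reduction in Maskin's theorem: Sufficient conditions for Nash implementation. \emph{Econometrica}, 56, 1988.

\bibitem{Walker} M.~Walker. A simple incentive compatible scheme for attaining Lindahl allocations. \emph{Econometrica}, 49, 1981.

\bibitem{WXZ} W.~Wang, C.~Xu, and Y.~Zhang. Tight analysis of randomized truthful scheduling: An $(m+1)/2$ lower bound. arXiv:2611.05142, 2026.

\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:mixed}}\label{app:mixed}

The proof of Lemma~\ref{lem:mono} applies verbatim to mixed equilibria. The proof of Theorem~\ref{thm:lower} uses only that lemma and the existence of equilibria, so the lower bounds carry over.

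For the upper bound, let $K=m+1$ and fix an order on the finitely many lists of $K$ schedules. Let $\Lambda(\vp)$ be the first list that is an $(\alpha,\beta(\alpha))$-family for $\vp$. One exists by Lemma~\ref{lem:safe}. For a fixed list, a discount multiplies the pinned entries by factors in $[0,1]$, and both $C$ and $\opt$ are continuous. The set of profiles for which the list qualifies is therefore closed, and $\Lambda$ is Borel measurable.

We make $\mech_\Lambda$ deterministic by two modifications.
\begin{itemize}
\item Machines $1$ and $2$ also report numbers $\rho_1,\rho_2\in\{1,\dots,K\}$. If nobody objects, the mechanism outputs schedule number $\rho_1$ of $\Lambda(\vp)$. Regardless of objections, a \emph{prize} of $1$ is paid to machine $1$ if $\rho_1=\rho_2$, and to machine $2$ otherwise.
\item Every machine $i$ also reports a number $\eta_i\in[0,1)$. She is paid an additional $\eta_i$ if machine $i+2$ objects.
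\end{itemize}

Consider a mixed equilibrium. Whether $i+2$ objects depends only on the reports of machines $i+1$ and $i+2$, which both differ from $i$ because $n\geq3$. If this event had positive probability, machine $i$ would gain by replacing $\eta_i$ with $(1+\eta_i)/2$. Hence, almost surely, nobody objects. The vectors $\vb_i$ and $\vp_i$ are reported by different machines, so they are independent. Being almost surely equal, they are almost surely constant.

By bidding $\vb_i^*$, machine $i$ can obtain profit $g_i$ and keep her bonus, with $\vb_i^*$ and $g_i$ as in Lemma~\ref{lem:implement}. If $i\in\{1,2\}$, she can at the same time choose $\rho_i$ to maximize her chance of winning the prize. In equilibrium, therefore, every machine $i$ has profit $g_i$ almost surely, and machines $1$ and $2$ both maximize their chances of the prize. The latter gives
\[
\frac1K\leq\max_a\Pr[\rho_2=a]=\Pr[\rho_1=\rho_2]=\min_a\Pr[\rho_1=a]\leq\frac1K.
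\]
So $\rho_1$ is uniform, and every schedule in $\Lambda(\vp)$ occurs with positive probability. Each of these schedules thus gives every machine $i$ profit $g_i$. This is condition~\eqref{eq:equil}, and the PoA bound follows as in Lemma~\ref{lem:implement}.

Finally, take $\vb=\vp=\vt$, all $\eta_i=0$, and independent uniform $\rho_1,\rho_2$. Every machine has maximum profit, receives her bonus, and cannot improve her chance of the prize. No machine can trigger her own additional payment $\eta_i$. This is therefore a mixed equilibrium, and its support is $\Lambda(\vt)$, which proves existence and the PoS bound. \qed

\end{document}
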